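# When Is the $\epsilon^{-3/2}$ Rate Attainable? Sharp Online Oracle Complexity under Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic momentum ADMM is reported to reach a squared KKT residual $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ stochastic gradients. We determine exactly which moment assumptions permit this rate. Suppose that the stochastic gradients are Lipschitz in $q$-th moment, $1\le q\le\infty$, and that their noise has a bounded $p$-th moment, $2\le p\le\infty$. We consider all randomized online algorithms, which choose the query points of each sample before it is drawn. As $\epsilon\to0$, the dimension-free oracle complexity has order $\epsilon^{-3/2}$ if and only if $1/p+1/q<1$ or $p=q=2$. On the line $1/p+1/q=1$ it has order $\epsilon^{-3/2}\log^{1/q}(1/\epsilon)$ for $1<q<2$, and jumps to $\epsilon^{-3/2}\log^2(1/\epsilon)$ at $q=1$. Beyond the line its order is $\epsilon^{-1-p/(2q(p-1))}$. The lower bounds hold without constraints. The upper bounds cover linearly constrained composite problems under Slater's condition, with convex subproblems solved exactly. In particular, bounded stochastic gradients and first-moment smoothness do not suffice for the $\epsilon^{-3/2}$ rate.

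## 1. Introduction

We consider the problem
$$
\min_{x,y}\ F(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,\qquad F(x)=\mathbb E[f(x,\xi)],\tag{1.1}
$$
where $f(\cdot,\xi)$ is continuously differentiable and possibly nonconvex, and $h$ is proper, closed and convex. The data $A,B,c,h$ are known. The function $F$ is available only through a stochastic first-order oracle (SFO). We ask how many SFO calls are needed to bring the expected squared KKT residual below $\epsilon$.

Huang, Chen and Huang [11] obtained the bound $\mathcal O(\epsilon^{-3/2})$ with a double-loop ADMM. Deng et al. [6] give the same bound for a single-loop method, SMADMM. They assume bounded stochastic gradients. Their smoothness assumption calls each sample function $L$-smooth, but the inequality it displays is
$$
\mathbb E\|\nabla f(x,\xi)-\nabla f(x',\xi)\|\le L\|x-x'\|,\tag{1.2}
$$
while their analysis uses the second moment of this difference.

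The distinction matters for ordinary losses. Let $f=\varphi(\langle a,x\rangle-b)$, where $\varphi$ is convex, $|\varphi'|\le1$, $\|a\|\le1$, and $b$ has conditional density at most $D$. Then (1.2) holds with $L=2D$, however closely $\varphi$ approximates the absolute value. The second-moment constant has no such bound.

This raises the question of how far the assumptions of [6] can be weakened before the rate is lost. Table 1 gives the answer.

**Table 1.** Oracle complexity under $p$-th moment noise and $q$-th moment smoothness. Results stated for the gradient norm are converted by taking accuracy $\sqrt\epsilon$.

| Reference | Moments | Oracle complexity |
|---|---|---|
| [2, 7] | $p=q=2$ | $\Theta(\epsilon^{-3/2})$ |
| [6] | $p=\infty$, analysis uses $q=2$ | $\mathcal O(\epsilon^{-3/2})$ |
| [8] (zero-respecting methods) | $p=2$, $1<q\le2$ | $\Theta(\epsilon^{-1-1/q})$ |
| This paper | $1/p+1/q<1$, $p\ge2$ | $\Theta(\epsilon^{-3/2})$ |
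| This paper | $1/p+1/q=1$, $1<q<2$ | $\Theta(\epsilon^{-3/2}\log^{1/q}(1/\epsilon))$ |
| This paper | $p=\infty$, $q=1$ | $\Theta(\epsilon^{-3/2}\log^{2}(1/\epsilon))$ |
| This paper | $1/p+1/q>1$, $p\ge2$ | $\Theta(\epsilon^{-1-p/(2q(p-1))})$ |

### 1.1. Contributions

All results concern the online oracle of Definition 2.5. The bounds match for fixed problem constants, small $\epsilon$ and unrestricted dimension.

- **Logarithmic lower bounds.** We prove that the factors $\log^{1/q}$ and $\log^2$ are necessary for every randomized algorithm. The hard function is periodic in one variable, and each of its stationary points encodes almost all of a hidden multiscale signal. For $q=1$, the signal is hidden by noise that jumps on translates of a Cantor set.

- **Matching algorithms.** We attain every lower bound up to a constant depending only on $p$ and $q$, using each sample at no more than two points. The power $1/q$ is reached by clipping each time scale at its own radius and sharing single-point queries among all scales.

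- **Consequences for SMADMM.** Its rate cannot be improved even for bounded, individually smooth stochastic gradients. If smoothness means only (1.2), neither of the two rates in [6] is attainable with constants depending only on the smoothness, the gradient bound and the initial gap.

### 1.2. Related works

**Lower bounds.** Arjevani et al. [2] settled $p=q=2$ by revealing the chain construction of Carmon et al. [4] with small probability. Fradin et al. [8] treated $p\le2$ and $q\le2$ for zero-respecting algorithms, and [13] gives heavy-tailed lower bounds for arbitrary query points. For $1/p+1/q>1$ we use the rare-revelation device of [2], and our exponent continues the formula of [8] to $p>2$. On the line $1/p+1/q=1$ that device gives only $\epsilon^{-3/2}$. Hiding information in biased signs and applying Fano's inequality is classical in convex optimization [1]. To our knowledge, the logarithmic lower bounds and the constructions behind them are new.

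**Variance reduction.** Recursive estimators include SARAH [12], SPIDER [7] and STORM [5]. For $p>2>q$, the bound of [8] applies with $p$ replaced by $2$ and gives $\epsilon^{-1-1/q}$. We improve this exponent throughout that region. Our simpler estimator uses the nested reference points of [14] in the binary-tree form of [3], with sample sizes allocated as in multilevel Monte Carlo [9]. The analysis of our second estimator uses Hedberg's maximal-function argument [10].

## 2. Preliminary

Write $\|Z\|_r=(\mathbb E\|Z\|^r)^{1/r}$, with the essential supremum for $r=\infty$. Let $p',q'$ be the conjugate exponents of $p,q$. Constants denoted by $C$, or implicit in $\lesssim$ and $\asymp$, depend only on $p$ and $q$.

**Definition 2.1.** A random triple $(x,y,\lambda)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal R(x,y,\lambda)\le\epsilon$, where
$$
\mathcal R(x,y,\lambda)=\|\nabla F(x)-A^\top\lambda\|^2+\operatorname{dist}^2(B^\top\lambda,\partial h(y))+\|Ax+By-c\|^2 .
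$$

This is the criterion of [6]. Fix $p\in[2,\infty]$, $q\in[1,\infty]$ and $L,\sigma,\Delta>0$.

**Assumption 2.2.** $\|\nabla f(x,\xi)-\nabla f(x',\xi)\|_q\le L\|x-x'\|$ for all $x,x'$.

**Assumption 2.3.** $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\|\nabla f(x,\xi)-\nabla F(x)\|_p\le\sigma$ for all $x$.

**Assumption 2.4.** A feasible pair $(x_0,y_0)$ is given with $F(x_0)+h(y_0)-\inf F-\inf h\le\Delta$. Some feasible pair has $y\in\operatorname{ri}\operatorname{dom}h$.

The last condition is automatic if $h$ is finite or $A$ has full row rank. By Jensen's inequality, $F$ is $L$-smooth.

**Definition 2.5 (online SFO).** In each round, an algorithm chooses finitely many points using its random seed and earlier answers. A fresh sample $\xi$ is then drawn, and $\nabla f(\cdot,\xi)$ is returned at these points. Each point counts as one call.

This is the protocol of [2] with every point charged. It includes SMADMM and the online versions of SARAH, SPIDER and STORM.

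Finally, put $S=\sigma/\sqrt\epsilon$ and
$$
\Phi(S)=\begin{cases}
S,&1/p+1/q<1\ \text{ or }\ p=q=2,\\
S\log^{1/q}S,&1/p+1/q=1,\ 1<q<2,\\
S\log^2S,&p=\infty,\ q=1,\\
S^{p'/q},&1/p+1/q>1.
\end{cases}
$$

## 3. The optimal oracle complexity

The two theorems of this section show that the complexity has order $L\Delta\,\Phi(S)/\epsilon$.

### 3.1. The lower bound

**Theorem 3.1.** *There are $C=C(p,q)$ and $\epsilon_0=\epsilon_0(p,q,L,\sigma,\Delta)>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let a randomized online algorithm make at most*
$$
C^{-1}\,\frac{L\Delta}{\epsilon}\,\Phi(S)
$$
*calls. Then there is an instance satisfying Assumptions 2.2–2.4, with $A=I$, $B=-I$, $c=0$ and $h=0$, on which the following holds with probability greater than $1/2$: the output $x$ and all queried points satisfy $\|\nabla F(x)\|^2>4\epsilon$. In particular, the output is not $\epsilon$-stationary.*

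*The dimension is polynomial in $1/\epsilon$. If $p=\infty$, the instance also satisfies $\|\nabla f(x,\xi)\|\le\sigma$ for all $x$ and $\xi$.*

### 3.2. The matching upper bound

The method takes damped proximal steps along gradient estimates $v_k$, which are constructed in Lemmas 4.4 and 4.5.

**Algorithm 3.1.** Let $J\ge1$ be the least integer with $4^J\ge C_0S^2$, for a large constant $C_0=C_0(p,q)$. Put $\delta=2^{-J}\sigma$. Let $K$ be the least multiple of $2^J$ with $K\ge L\Delta/\delta^2$. Write $w=(x,y)$. For $k=0,\dots,K-1$:

1. Compute $v_k$, restarting the estimator every $2^J$ steps.
2. Find the solution $\hat w_k$ and a multiplier $\hat\lambda_k$ of
$$\min_w\ \langle v_k,x\rangle+h(y)+\tfrac L2\|w-w_k\|^2\quad\text{s.t.}\quad Ax+By=c.$$
3. Set $\gamma_k=L\|\hat w_k-w_k\|$ and $w_{k+1}=w_k+\min\{1,\delta/\gamma_k\}(\hat w_k-w_k)$.

Return $(\hat w_k,\hat\lambda_k)$, with $k$ uniform among the $K/2$ indices with smallest $\gamma_k$.

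The multiplier exists by Assumption 2.4. Step 2 uses no SFO calls. For $A=I$, $B=-I$, $c=0$, it is one proximal step on $h$.

**Theorem 3.2.** *Under Assumptions 2.2–2.4 and for $S\ge2$, Algorithm 3.1 returns an $\epsilon$-stationary point after at most $C(L\Delta/\epsilon+S)\,\Phi(S)$ calls. Each sample is evaluated at no more than two points.*

## 4. The proof of main results

### 4.1. Common lemmas

This subsection builds the function used in all the lower bounds.

Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\zeta'\le2$. Let $\delta>0$, and let $M\ge128$, $T\ge2M$ and $d\ge100$ be integers. Compactly supported functions of the scalar variable $t$ are identified with their $T$-periodizations unless stated otherwise.

A *pattern* consists of finitely many *links* $\ell$, partitioned into *tracks* $\tau$. Each link has:

- an amplitude $a_\ell\in[\delta/M,\delta]$;
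- a window $\beta_\ell(t)=\zeta(t-m_\ell)-\zeta(t-m_\ell-n_\ell)$, with integers $m_\ell$ and $1\le n_\ell\le M$;
- a finitely supported shape $s_\ell:\mathbb Z\to[0,1]$, extended by $s_\ell(t)=\sum_m(s_\ell(m+1)-s_\ell(m))\zeta(t-m)$.

We require the following for every $t$.

**(P1)** $\sum_\ell a_\ell^2\beta_\ell(t)=\delta^2/2$.

**(P2)** If $\ell\in\tau$ and $\beta_\ell(t)>0$, then $s_\ell(t)=1$ and $\sum_{\ell'\in\tau\setminus\{\ell\}}a_{\ell'}s_{\ell'}(t)\le a_\ell/7$.

**(P3)** Each track has at most $M$ links. The sum $\sum_{\ell\in\tau}a_\ell s_\ell(t)$ is at most $\delta$, and it is nonzero for at most $M$ tracks.

By (P2), at most one link of each track has $\beta_\ell(t)>0$. Integrating (P1) shows that the weights $\pi_\ell=2a_\ell^2n_\ell/(\delta^2T)$ sum to one.

Each link hides a vector $u_\ell\in\{\pm d^{-1/2}\}^d$. Put $H_\tau(t)=\sum_{\ell\in\tau}a_\ell s_\ell(t)u_\ell$. Let $D_\ell$ be the periodic function with $D_\ell'=\beta_\ell-n_\ell/T$ and minimum zero, so that $0\le D_\ell\le n_\ell$.

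The variable is $x=(t,(X_\tau),(z_\ell))$ with $X_\tau,z_\ell\in\mathbb R^d$. Write
$$
Y_\tau=\tanh X_\tau\ \text{(coordinatewise)},\qquad Z_\ell=M^7z_\ell,\qquad \mu=\delta M^3,
$$
$$
\psi(v)=\sqrt{1+\|v\|^2}-1,\qquad W(v)=1-\zeta(4\|v\|-2).
$$
Define
$$
F_u(x)=\Psi_u(x)-\sum_\tau\langle H_\tau(t),Y_\tau\rangle,
$$
$$
\Psi_u(x)=\mu\sum_{\tau,k}\log\cosh X_{\tau,k}+\sum_\tau\sum_{\ell\in\tau}\Big[\frac{\delta}{M^7}\,\psi\Big(Z_\ell-\frac{\mu Y_\tau}{a_\ell}\Big)-\frac{a_\ell^2}{\delta}D_\ell(t)\,W(Z_\ell-u_\ell)\Big].
$$
We call the last term the *well* of $\ell$. A point *hits* $\ell$ if $\|Z_\ell-u_\ell\|<3/4$. At all other points the well and its gradient vanish.

The idea is as follows. At a stationary point, $X_\tau$ measures $H_\tau(t)$ and pulls $Z_\ell$ into its well if $t$ lies in the window of $\ell$. These wells are deepening, so they push $t$ forward. Outside its window a well flattens slowly and pushes $t$ back. The forces balance only if almost all wells are occupied.

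**Lemma 4.1.** *For every pattern and every $u$:*

*(a) $F_u(0)=0$ and $F_u\ge-\delta T$.*

*(b) $\|\nabla^2\Psi_u\|\lesssim\delta M^{15}$. If there are $T$ tracks, then $\|\nabla\Psi_u\|\lesssim\delta M^9\sqrt{dT}$.*

*(c) If $\|\nabla F_u(x)\|\le\delta/100$, then $x$ hits links of total $\pi$-weight at least $9/10$.*

*Proof.* (a) The wells sum to at least $-\delta T/2$. Since $\log\cosh s\ge\frac12\tanh^2s$, the other terms sum to at least
$$-\sum_\tau\|H_\tau\|^2/(2\mu)\ge-\delta/(2M^2).$$

(b) The Hessian in $(X,z)$ is block diagonal over tracks. Use $\mu/a_\ell\le M^4$ and $a_\ell^2D_\ell/\delta\le\delta M$. In one block, the three kinds of terms have Hessians of norm $\lesssim\delta M^3$, $\delta M^8$ and $\delta M^{15}$. Their total gradient has norm $\lesssim\delta M^9\sqrt d$.

Next, $\sum_\ell a_\ell^2|D_\ell'|/\delta\le\delta$. This bounds $|\partial_t\Psi_u|$ by $\delta$ and the mixed derivatives by $C\delta M^7$. Finally, $|\partial_t^2\Psi_u|\lesssim\delta M$, since at most $M$ windows are nonzero at $t$.

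(c) With $\odot$ denoting the coordinatewise product,
$$
g_\tau:=\nabla_{X_\tau}F_u=\mu Y_\tau-(1-Y_\tau^2)\odot(H_\tau+e_\tau),\qquad\|e_\tau\|\le\delta M^{-2},
$$
where $e_\tau$ comes from the $\psi$-terms. Hence $\|Y_\tau\|\le2M^{-3}$ and
$$\|\mu Y_\tau-H_\tau\|\le\|g_\tau\|+2\delta M^{-2}.$$

Consider $\ell\in\tau$ with $\beta_\ell(t)>0$ and $\|g_\tau\|\le a_\ell/12$. By (P2),
$$
\|\mu Y_\tau/a_\ell-u_\ell\|\le\tfrac1{12}+\tfrac1{64}+\tfrac17<\tfrac14 .
$$
Suppose that $\rho:=\|Z_\ell-u_\ell\|\ge1/2$. The $z_\ell$-gradient of the well is a nonnegative multiple of $Z_\ell-u_\ell$. The component of $\nabla_{z_\ell}F_u$ in this direction is therefore at least
$$\delta\,\frac{\rho-1/4}{\rho+5/4}\ge\frac\delta7,$$
a contradiction. Thus $W_\ell:=W(Z_\ell-u_\ell)=1$.

The numbers $\varpi_\ell=2a_\ell^2\beta_\ell(t)/\delta^2$ sum to one. The links with $\|g_\tau\|>a_\ell/12$ have $\varpi$-weight at most $288\sum_\tau\|g_\tau\|^2/\delta^2<0.03$. So $\sum_\ell\varpi_\ell W_\ell\ge0.97$. Now
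$$
\partial_tF_u=-\sum_\tau\langle H_\tau',Y_\tau\rangle-\frac\delta2\Big(\sum_\ell\varpi_\ell W_\ell-\sum_\ell\pi_\ell W_\ell\Big).
$$
We have $\|H_\tau'\|\le4\delta$, and at most $M$ of these derivatives are nonzero. The first sum is thus at most $8\delta/M^2$ in absolute value. It follows that $\sum_\ell\pi_\ell W_\ell\ge0.97-0.021>0.9$. ∎

From now on the $u_\ell$ are independent and uniform. An algorithm *hits* $\ell$ if a queried point or its output does. A hit implies $\langle Z_\ell,u_\ell\rangle>\sqrt7\,\|Z_\ell\|/4$, so Hoeffding's inequality gives
$$
\mathbb P(x\text{ hits }\ell)\le e^{-d/5}\quad\text{whenever $x$ is independent of }u_\ell.\tag{4.1}
$$

**Lemma 4.2.** *Let $f_u$ have mean $F_u$ and satisfy Assumptions 2.2 and 2.3 with constants $L_0,\sigma_0$. Suppose that*
$$
\delta=\frac{200\sigma_0}{S},\qquad T\le T_*:=\frac{L\Delta\delta}{4\cdot10^4\,\epsilon L_0},
$$
*and that every algorithm with at most $N$ calls satisfies*
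$$
\sum_\ell\pi_\ell\,\mathbb P(\ell\text{ is hit})\le2/5.\tag{4.2}
$$
*Then every such algorithm fails, in the sense of Theorem 3.1, on a rescaling of some $f_u$.*

*Proof.* Use $(\sigma\varrho/\sigma_0)f_u(x/\varrho,\xi)$ with $\varrho=\sigma L_0/(\sigma_0L)$, started at zero. Its constants are $L$ and $\sigma$. Its gap is at most $\sigma^2L_0\delta T/(\sigma_0^2L)\le\Delta$. The threshold $\delta/100$ becomes $2\sqrt\epsilon$.

By Lemma 4.1(c) and Markov's inequality, with probability at least $5/9$ the output and all queried points have gradient norm greater than $2\sqrt\epsilon$. The same then holds for some fixed $u$. Finally, $\mathcal R\ge\|\nabla F-\lambda\|^2+\|\lambda\|^2\ge\frac12\|\nabla F\|^2$. ∎

We next define the noise. Give each track a height $G_\tau>0$ and a *domain* $[o_\tau,o_\tau+E_\tau]$ with integer endpoints and $E_\tau\le M$. The domain must contain the supports of the track's shapes.

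A sample $\xi$ first selects a set of *active* tracks. Independently for each active track, it then selects:

- a *ramp* $[m,m']$ in the domain, with integers $m<m'$;
- an independent uniform coordinate $k\in\{1,\dots,d\}$;
- a sign $\varsigma\in\{\pm1\}$.

The laws of the active set and of the ramps do not depend on $u$. For an interval $P=[m,m']$ with integer endpoints, define, without periodization,
$$
s_\ell[P]=s_\ell(m')-s_\ell(m),\qquad\nu_\tau(P)=\mathbb P(\tau\text{ is active and its ramp lies in }P).
$$
We require
$$
\sqrt d\,\sum_{\ell\in\tau}a_\ell\,|s_\ell[P]|\le\tfrac12G_\tau\nu_\tau(P)\quad\text{whenever }|P|=1.\tag{4.3}
$$
The sign is unbiased if the ramp has length greater than one. For a unit ramp $P$ its mean is
$$
\frac{d\sum_{\ell\in\tau}a_\ell u_{\ell,k}\,s_\ell[P]}{G_\tau\nu_\tau(P)}\in[-\tfrac12,\tfrac12].
$$
Define the *pulse* $\chi_\tau$ and the sample function by
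$$
\chi_\tau(t)=\zeta\Big(\frac{t-m}{m'-m}\Big)-\zeta\Big(\frac{t-o_\tau-E_\tau}{E_\tau}\Big),\qquad
f_u(x,\xi)=\Psi_u(x)-\sum_{\tau\text{ active}}G_\tau\varsigma_\tau\chi_\tau(t)Y_{\tau,k_\tau}.
$$
Since the increments of each shape sum to zero, $\mathbb Ef_u=F_u$.

**Lemma 4.3.** *Assume (4.3). Suppose that every interval $P$ with integer endpoints satisfies*
$$
\Gamma(P):=\sum_\tau\sum_{\ell\in\tau}\sum_{i\in\mathbb Z}\frac{a_\ell^4n_\ell\;s_\ell[P+iT]^2}{G_\tau^2\,\nu_\tau(P+iT)}\le\Gamma,
$$
*where $0/0=0$. If $N\le\delta^2T/(300\Gamma)$ and $N+1\le e^{d/10}$, then (4.2) holds.*

*Proof.* Consider a round whose points have first coordinates $t_1,\dots,t_r$. Cut $\mathbb R$ at $\lfloor t_i\rfloor+T\mathbb Z$ and $\lfloor t_i\rfloor+1+T\mathbb Z$. This gives at most $2r$ intervals per period.

Record the active set. For each active track, record $k$, $\varsigma$ and the interval containing its ramp. If there is no such interval, record the ramp itself; its sign is then unbiased. No query time is interior to an interval of length greater than one. The record therefore determines all pulses and their derivatives at the query times.

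For an interval $P$ of the partition, the outcome $(P,k,\varsigma)$ of track $\tau$ has probability
$$
\frac{\nu_\tau(P)}{2d}+\frac{\varsigma}{2G_\tau}\sum_{\ell\in\tau}a_\ell u_{\ell,k}\,s_\ell[P].
$$
Fix $\ell\in\tau$. Let $\mathbb Q_\ell$ be the experiment in which the well of $\ell$ and its contribution to the sign bias are removed. Under $\mathbb Q_\ell$, the outcome above has probability at least $\nu_\tau(P)/(4d)$, by (4.3). The other outcomes and the other tracks are unaffected. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the divergence between the two laws of one record is at most
$$
2d\sum_P\frac{a_\ell^2\,s_\ell[P]^2}{G_\tau^2\,\nu_\tau(P)}.\tag{4.4}
$$

Stop both experiments when the algorithm first proposes a point that hits $\ell$. Until then, the answers are the same function of the records and of $(u_{\ell'})_{\ell'\ne\ell}$ in both experiments. Let $\mathcal K_\ell$ be the divergence between the joint laws of $u$, the seed and the stopped records. By the chain rule, $\mathcal K_\ell$ is at most the expected sum of (4.4) over all rounds of the true run.

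The unstopped run under $\mathbb Q_\ell$ is independent of $u_\ell$. So (4.1) gives $\mathbb Q_\ell(\ell\text{ is hit})\le e^{-d/10}$. Data processing yields
$$
\mathbb P(\ell\text{ is hit})\le\frac{10}{d}(\mathcal K_\ell+\log2).
$$
The whole run produces at most $2N$ intervals per period. Multiplying by $\pi_\ell$ and summing, we obtain
$$
\sum_\ell\pi_\ell\,\mathbb P(\ell\text{ is hit})\le\frac{80N\Gamma}{\delta^2T}+\frac7d\le\frac25.\qquad∎
$$

### 4.2. Proof of Section 3.1

*Proof of Theorem 3.1.* Let $S\to\infty$ with $L,\sigma,\Delta$ fixed, and put $d=\lceil S^{1/50}\rceil$. In each case below, $M\le\sqrt d$ and $T$ is the largest multiple of $M$ not exceeding $T_*$. In each case $T_*/M\to\infty$, and $N$ and the dimension are polynomial in $S$. So $T\ge2M$, $T\asymp T_*$ and $N+1\le e^{d/10}$ for large $S$.

In Cases 1–3 we take $\sigma_0=14$, so that $\delta\asymp1/S$. Lemma 4.1(b) then gives $\|\nabla^2\Psi_u\|\le1/M$ for large $S$. Lemmas 4.2 and 4.3 give a lower bound of order
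$$
\frac{L\Delta}{\epsilon}\cdot\frac{\delta^3}{L_0\Gamma}.\tag{4.5}
$$

In these cases the active domains have equal lengths and tile the period. So at most two pulses are nonzero at any $t$, and each contributes a gradient of norm at most $3G_\tau$. For a unit vector $v$ and $q\le2$,
$$
\|\nabla^2(\chi_\tau Y_{\tau,k})v\|\lesssim|\chi_\tau'|+|\chi_\tau''|+\chi_\tau|v_{\tau,k}|,\qquad
\mathbb E_k|v_{\tau,k}|^q\le d^{-q/2}\le M^{-q}.\tag{4.6}
$$
By Minkowski's inequality along segments, any uniform bound on $\|\nabla^2f_u(x,\xi)v\|_q$ can serve as $L_0$.

**Case 1: $p=\infty$, $q=1$.** Let $J=\lfloor\log_{128}\sqrt d\rfloor$, $M=128^J$ and $M_j=128^{J-j}$.

*The pattern.* The interval $[0,M]$ is the *cell* of depth $0$. A cell of depth $j<J$ has two children, its first and last subintervals of length $M_{j+1}$. The $2^J$ cells of depth $J$ are unit intervals, called *leaves*.

Each cell of depth $j<J$ carries one link. Its shape rises from $0$ to $1$ in equal increments across the leaves of the left child. It falls back to $0$ in the same way across the leaves of the right child, and is constant on all other unit intervals. Its window is given by the middle half of the cell, so $n_\ell=M_j/2$. Its amplitude is
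$$a_j=\delta\,(J2^jM_j)^{-1/2}.$$
These links form one track. The pattern consists of its translates by $o=0,\dots,T-1$.

The translates of one window sum to $M_j/2$, which gives (P1). Where a window is positive, the only other nonzero shapes of its track belong to ancestors. Since $a_{j+1}=8a_j$, (P2) and (P3) follow.

*The noise.* Let $G_\tau=1$, with domain $[o,o+M]$. Activate the tracks in one uniformly chosen residue class of $o$ modulo $M$. Each ramp is a uniform leaf of its track. On leaves, (4.3) follows from $\sqrt d\,\delta\le1/(2M^2)$. On other unit intervals both sides vanish.

A given $t$ is interior to a ramp with probability at most $1/M$. Away from ramps, $|\chi_\tau'|+|\chi_\tau''|\lesssim1/M$. Thus (4.6) allows $L_0=C/M$.

Consequently $T=O(SM)$, and Lemma 4.1(b) gives $\sup\|\nabla\Psi_u\|=O(S^{-1/2}M^{9.5}\sqrt d)\to0$. So $\|\nabla f_u\|\le7$ everywhere. This justifies $\sigma_0=14$ and gives the gradient bound in the theorem.

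*The information bound.* Let $\nu(P)$ be the fraction of the leaves of $[0,M]$ contained in $P$. Then $\nu_\tau(P)=\nu(P-o)/M$. For the link of a depth-$j$ cell $I$ we have $|s[P]|\le2^{j+1}\nu(P\cap I)$. Moreover, $s[P]=0$ unless an endpoint of $P$ is interior to $I$. Hence
$$
\Gamma(P)\le\frac{2\delta^4M}{J^2}\sum_{j<J}\Sigma_j,\qquad
\Sigma_j=\frac1{M_j}\sum_{I\text{ of depth }j}\ \sum_o\frac{\nu((P-o)\cap I)^2}{\nu(P-o)},
$$
where $o$ runs over the integers for which an endpoint of $P-o$ is interior to $I$.

If $M_j\ge|P|$, bound each fraction by $\nu((P-o)\cap I)$. Since $\sum_{o\in\mathbb Z}\nu(P-o)=|P|$, we get $\Sigma_j\le|P|/M_j$. These depths contribute at most $2$.

Otherwise, let $i\le j$ be the least depth with $M_i<|P|$. For each $I$, at most $M_j$ translates have their left endpoint interior to $I$. Suppose that $r$ cells of depth $j$ lie to the right of $I$ within its depth-$i$ ancestor. Each such translate contains all of them. With $\omega=\nu((P-o)\cap I)\le2^{-j}$, its fraction is at most
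$$\frac{\omega^2}{\omega+r2^{-j}}\le\frac{2^{-j}}{r+1}.$$
Each $r\in\{0,\dots,2^{j-i}-1\}$ occurs for $2^i$ cells. Treating right endpoints symmetrically gives
$$\Sigma_j\le2(1+j-i)\,2^{i-j}.$$
These depths contribute at most $8$.

We may therefore take $\Gamma=20\delta^4M/J^2$. Then (4.5) has order $(L\Delta/\epsilon)\,S\log^2S$.

**Case 2: $1/p+1/q<1$ or $p=q=2$.** Use Case 1 with $J=1$ and $M=128$. All gradients and Hessians of the sample functions are now bounded by absolute constants. So $L_0=C$ is valid even for $q=\infty$, and (4.5) has order $(L\Delta/\epsilon)S$.

**Case 3: $1/p+1/q=1$, $1<q<2$.** Note that $p-q=q(p-2)$. Let
$$
J=\Big\lfloor\frac{p-2}{200(p-1)}\log_2S\Big\rfloor,\qquad E_j=12J2^j,\qquad M=E_J.
$$

*The pattern.* For each level $j=1,\dots,J$ and each $o\in2^j\mathbb Z\cap[0,T)$ there is a track with domain $[o,o+E_j]$. Divide the middle third of the domain into $J$ intervals of length $4\cdot2^j$, each carrying one link.

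On the integers, the shape rises linearly from $0$ to $1$ on the first quarter of its interval, equals $1$ on the middle half, and falls linearly to $0$ on the last quarter. The window is given by the second quarter, so $n_\ell=2^j$. All amplitudes equal $\delta/(\sqrt2J)$. The windows of each level sum to $J$, and (P1)–(P3) follow.

*The noise.* Put
$$G_j=2^{(J-j)/(p-2)},\qquad\vartheta_j=G_j^{-p}/J,$$
so that
$$
\vartheta_jG_j^p=\frac1J,\qquad\vartheta_jG_j^q=\frac{2^{(j-J)q}}J,\qquad\vartheta_jG_j^2=\frac{2^{j-J}}J.\tag{4.7}
$$
Tracks of level $j$ have height $G_j$. A sample chooses level $j$ with probability $\vartheta_j$, and no level with the remaining probability. It activates one of the $12J$ residue classes of $o$ modulo $E_j$, uniformly.

For $0\le i\le j$, each ramp of length $2^i$ in the domain has probability proportional to $2^{-(j-i)q/2}$. The normalizing constant is $\asymp E_j$. Only unit ramps carry information, and the longer ones serve to mask them.

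For a unit interval $P$ in the domain, $G_j\nu_\tau(P)\gtrsim G_j^{1-p}M^{-3}\gtrsim d^{-2}$. So (4.3) holds for large $S$. By (4.7), the pulse gradients have total $L^p$ norm at most $6$, which justifies $\sigma_0=14$.

Given level $j$, a fixed $t$ is interior to a ramp of length $2^i$ with probability $\lesssim2^i2^{-(j-i)q/2}/E_j$. On that ramp, $|\chi_\tau'|+|\chi_\tau''|\lesssim2^{-i}$. Given level $j$, the $q$-th moment of the first quantity in (4.6), summed over the active tracks, is therefore at most a constant times
$$
E_j^{-q}+\frac1{E_j}\sum_{i\le j}2^{i(1-q)}2^{-(j-i)q/2}\lesssim\frac1{J2^{jq}}.
$$
Here we used $q<2$. Multiplying by $\vartheta_jG_j^q$ and summing over $j$ shows that we may take $L_0=CJ^{-1/q}2^{-J}$.

*The information bound.* Put $\rho_j=|P|/2^j$. At level $j$, at most $8J$ terms of $\Gamma(P)$ are nonzero, and each has $|s_\ell[\,\cdot\,]|\le\min\{1,\rho_j\}$.

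For such a term, the translate of $P$ has an endpoint in the middle third of the domain. It therefore meets the domain in an interval of length $n\ge2^j\min\{\rho_j,J\}$. Let $2^i$ be the largest power of two not exceeding $\min\{2^j,(n+1)/2\}$. This interval contains at least $n/2$ ramps of length $2^i$, and $2^i\ge\min\{2^j,n/4\}$. By (4.7), the denominator of the term is at least a constant times
$$
\frac{\vartheta_jG_j^2}{JE_j}\;n\,2^{-(j-i)q/2}\gtrsim\frac{2^{j-J}}{J^3}\min\{\rho_j,J\}\min\{1,\rho_j\}^{q/2}.
$$
Since $a_\ell^4n_\ell\asymp\delta^42^j/J^4$, we obtain
$$
\Gamma(P)\lesssim\delta^42^J\sum_{j=1}^J\frac{\min\{1,\rho_j\}^{2-q/2}}{\min\{\rho_j,J\}}.
$$
The summand equals $\rho_j^{1-q/2}$ for $\rho_j\le1$, equals $1/\rho_j$ for $1\le\rho_j\le J$, and equals $1/J$ otherwise. The sum is thus bounded, and we may take $\Gamma=C\delta^42^J$. Then (4.5) has order $(L\Delta/\epsilon)\,S\log^{1/q}S$.

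**Case 4: $1/p+1/q>1$.** Take the pattern of Case 2 with $\delta=1$. Each track has one link, and $\pi_\ell=1/T$. Following [2], use
$$
f_u(x,\xi)=\Psi_u(x)-\frac\xi\vartheta\sum_\tau\langle H_\tau(t),Y_\tau\rangle,\qquad\xi\sim\operatorname{Bernoulli}(\vartheta).
$$
The sum has bounded gradient and Hessian, and $\Psi_u$ has bounded Hessian. So we may take $\sigma_0=C_1\vartheta^{-1/p'}$ and $L_0=C\vartheta^{-1/q'}$, with $C_1$ absolute.

Choose $\vartheta=(200C_1/S)^{p'}$, so that $\delta=200\sigma_0/S$. Then $T_*\asymp(L\Delta/\epsilon)\vartheta^{1/q'}$, which tends to infinity because $p'\le2\le q'$.

Call $\ell$ *exposed* if, in a round with $\xi=1$, some queried $t$ lies in the domain of its track modulo $T$. The expected number of exposed links is at most $129\vartheta N$. Until $\ell$ is exposed or hit, the run coincides with one in which the terms containing $u_\ell$ are deleted. By (4.1),
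$$
\sum_\ell\pi_\ell\,\mathbb P(\ell\text{ is hit})\le\frac{129\vartheta N}T+(N+1)e^{-d/5}.
$$
Thus (4.2) holds for $N\le T/(500\vartheta)$, which has order $(L\Delta/\epsilon)S^{p'/q}$. Lemma 4.2 completes the proof. ∎

### 4.3. Proof of Section 3.2

Consider one block of $2^J$ iterations, conditionally on the past. Rescale so that $L=\delta=1$. Then $\sigma=2^J$, and the adaptively generated points $x_0,\dots,x_{\sigma-1}$ satisfy $\|x_{k+1}-x_k\|\le1$. We construct estimates with
$$
\sum_{k<\sigma}\mathbb E\|v_k-\nabla F(x_k)\|^2\lesssim\sigma,\quad\text{using}\lesssim\sigma\,\Phi(\sigma)\text{ calls}.\tag{4.8}
$$

**Lemma 4.4.** *Unless $1/p+1/q=1$ and $1<q<2$, a binary-tree estimator achieves (4.8).*

*Proof.* We may assume $q\le2$, since replacing $q>2$ by $2$ does not change $\Phi$. Define $\theta$ by $1/2=\theta/q+(1-\theta)/p$, with $\theta=1$ if $q=2$.

Let $v_0$ be the average of $n_J$ stochastic gradients at $x_0$; this is level $J$. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$. Let $v_k$ be $v_{k-2^j}$ plus the average of $n_j$ fresh copies of
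$$Z=\nabla f(x_k,\xi)-\nabla f(x_{k-2^j},\xi).$$
The error of $v_k$ is a sum of at most one averaging error per level.

Conditionally on the past, $\|Z\|_q\le2^j$ and $\|Z\|_p\le3\sigma$. By Hölder's inequality, the variance of a level-$j$ average is at most $9\cdot4^{\theta j}\sigma^{2-2\theta}/n_j$. This also holds for $j=J$.

If $(p,q)=(\infty,1)$, then $\theta=1/2$. Take $n_j=J2^j\sigma$. The errors are orthogonal, each has variance at most $9/J$, and the cost is $\lesssim J^2\sigma^2$.

Otherwise $\eta=|\theta-1/2|>0$. Put $j_*=J$ if $\theta>1/2$, and $j_*=Jp'/q'$ if $\theta<1/2$. The identity $\theta/q'+(1-\theta)/p'=1/2$ shows that in both cases
$$\Phi(\sigma)=2^{(2\theta-1)j_*}\sigma^{2-2\theta}.$$
Take $n_j=\lceil2^{j-\eta|j-j_*|}\Phi(\sigma)\rceil$. The cost is $\lesssim\sum_j2^{J-j}n_j\lesssim\sigma\Phi(\sigma)$. If $\theta>1/2$ or $j\ge j_*$, the level-$j$ variance is at most $9\cdot2^{-\eta|j-j_*|}$.

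At the remaining levels we have $\theta<1/2$, $j<j_*$ and $q>1$. There, project each copy of $Z$ onto the ball of radius $2^jn_j^{1/q}$ before averaging. Both the bias and the standard deviation of the average are at most $2^jn_j^{-1/q'}$. Since $\Phi(\sigma)=2^{j_*q'/q}$,
$$
2^jn_j^{-1/q'}\le2^{-(j_*-j)(1/q-\eta/q')}\le2^{-(j_*-j)/4}.
$$
The $L^2$ norms of the errors are thus summable over the levels, which proves (4.8). ∎

**Lemma 4.5.** *If $1/p+1/q=1$ and $1<q<2$, then (4.8) is also achievable.*

*Proof.* *The estimator.* Draw one stochastic gradient $\bar g$ at $x_0$, and put $g(x,\xi)=\nabla f(x,\xi)-\bar g$. Set $x_i=x_0$ for $-\sigma\le i<0$. Let $n=\lceil\sigma J^{1/q}\rceil$. Define radii $r_0=\infty$, $r_{J+1}=0$ and
$$r_j=\sigma J^{-1/(p-q)}2^{(J-j)/(p-2)}\qquad(1\le j\le J).$$
For $1\le j\le J$, conjugacy of $p$ and $q$ gives
$$
2^{-j}r_j^{2-p}=\sigma^{1-p}J^{1/q},\qquad 2^{j(q-1)}r_j^{2-q}=\sigma J^{1/q-1}.\tag{4.9}
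$$
Let $\Pi_j$ be the projection onto the ball of radius $r_j$. For a set $I$ of indices, let $m_j(I)$ be the average of $\mathbb E_\xi\Pi_jg(x_i,\xi)$ over $i\in I$.

Let $I_j=I_j(k)$ be the last dyadic block $\{a2^j,\dots,(a+1)2^j-1\}$ whose elements are all at most $k$. Then $I_0=\{k\}$, and $I_j$ determines $I_{j+1}$. Each block equals $I_j(k)$ for at most $2^j$ values of $k$. Telescoping gives
$$
\nabla F(x_k)=\bar g+\sum_{j=0}^J\big[m_j(I_j)-m_{j+1}(I_j)\big]+\sum_{j=0}^{J-1}\big[m_{j+1}(I_j)-m_{j+1}(I_{j+1})\big].
$$
We obtain $v_k$ by estimating both sums.

- For the first sum, draw $n$ stochastic gradients at each $x_i$, including those with $i<0$. Use the same samples for every $j$.
- For the $j$-th term of the second sum, average $\lceil2^jn/J\rceil$ fresh copies of $\Pi_{j+1}g(x_i,\xi)-\Pi_{j+1}g(x_{i'},\xi)$, with $(i,i')$ uniform in $I_j\times I_{j+1}$. Recompute this average only when $I_j$ changes.

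The cost is $\lesssim\sigma n$. For fixed $k$, the error is a sum of martingale differences, one per sample, so their variances add.

To express these variances, let $g_i=g(x_i,\xi)$ for one extra sample $\xi$ independent of the whole run. Then $\|g_i\|_p\le3\sigma$ and $\|g_{i+1}-g_i\|_q\le1$.

*The single-point samples.* Put
$$b_{ij}=2^{-j}\min\{\|g_i\|,r_j\}\,\mathbf 1\{\|g_i\|>r_{j+1}\}.$$
This bounds $2^{-j}\|(\Pi_j-\Pi_{j+1})g_i\|$. The nonzero values decrease by a factor of at least two as $j$ increases. So the square of any subsum is at most four times the corresponding sum of squares. The variance of these samples, summed over $k$, is therefore at most
$$\frac4n\sum_i\mathbb E\sum_j2^jb_{ij}^2.$$
If $r_{j_0+1}<\|g_i\|\le r_{j_0}$, then (4.9) gives
$$
\sum_j2^jb_{ij}^2\le2^{1-j_0}\|g_i\|^2\le2\sigma+4\sigma^{1-p}J^{1/q}\|g_i\|^p,
$$
where the term $2\sigma$ covers $j_0=J$. The expectation is $\lesssim n$, so the total variance is $\lesssim\sigma$.

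*The two-point samples.* Let
$$U_i=\max_{i'\ne i}\frac{\|g_{i'}-g_i\|}{|i'-i|}.$$
This is bounded by the discrete Hardy–Littlewood maximal function of the increments. That operator is bounded on $\ell^q$ for $q>1$, so
$$\mathbb E\sum_iU_i^q\lesssim\mathbb E\sum_i\|g_{i+1}-g_i\|^q\lesssim\sigma.$$

Indices in $I_j$ and $I_{j+1}$ differ by less than $2^{j+2}$. A sampled difference thus has norm at most $2\min\{2^{j+1}U_i,r_{j+1}\}$. After shifting $j$ by one, the variance summed over $k$ is at most
$$
\frac{8J}n\sum_i\mathbb E\sum_{j=1}^J2^{-j}\min\{2^jU_i,r_j\}^2 .
$$
Put $\rho_j=2^jU_i/r_j$. By (4.9), the inner sum equals
$$
\sigma J^{1/q-1}U_i^q\sum_{j=1}^J\min\{\rho_j^{2-q},\rho_j^{-q}\}.
$$
Since $\rho_{j+1}\ge2\rho_j$, the last sum is bounded independently of $J$. The total variance is therefore $\lesssim\mathbb E\sum_iU_i^q\lesssim\sigma$. ∎

*Proof of Theorem 3.2.* Return to the original units, and put $e_k=v_k-\nabla F(x_k)$. All steps have length at most $\delta/L$. By (4.8),
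$$\frac1K\sum_k\mathbb E\|e_k\|^2\lesssim\delta^2,$$
and the number of calls is $\lesssim K\Phi(S)\lesssim(L\Delta/\epsilon+S)\Phi(S)$.

All $w_k$ are feasible. Strong convexity of the subproblem gives
$$\langle v_k,\hat x_k-x_k\rangle+h(\hat y_k)-h(y_k)\le-\gamma_k^2/L.$$
By smoothness of $F$ and convexity of $h$, step $k$ decreases $F+h$ by at least
$$
\frac{\min\{\gamma_k,\delta\}}{L}\Big(\frac{\gamma_k}2-\|e_k\|\Big)\ge\frac\delta L\Big(\frac{\gamma_k}2-\frac\delta8-\|e_k\|\Big).
$$
Summing and using $K\ge L\Delta/\delta^2$, we find that on every run
$$\bar\gamma:=\frac1K\sum_k\gamma_k\le3\delta+\frac2K\sum_k\|e_k\|.$$
Hence $\mathbb E\bar\gamma^2\lesssim\delta^2$.

The optimality conditions of the subproblem are
$$
A^\top\hat\lambda_k=v_k+L(\hat x_k-x_k),\qquad B^\top\hat\lambda_k-L(\hat y_k-y_k)\in\partial h(\hat y_k).
$$
They imply $\mathcal R(\hat w_k,\hat\lambda_k)\le2\|e_k\|^2+8\gamma_k^2$. Each of the $K/2$ candidate indices has $\gamma_k\le2\bar\gamma$. The output therefore satisfies
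$$
\mathbb E\,\mathcal R\le\frac4K\sum_k\mathbb E\|e_k\|^2+32\,\mathbb E\bar\gamma^2\lesssim\delta^2\le\epsilon/C_0.
$$
Choosing $C_0$ large enough completes the proof. ∎

## 5. Application to stochastic momentum ADMM

The hard instances use $A=I$, $B=-I$, $c=0$, which is the splitting used for plug-and-play reconstruction in [6]. For $p=\infty$ they also satisfy the gradient bound, lower boundedness, rank and variance assumptions of that paper.

**Corollary 5.1.** *Fix $L,\sigma,\Delta$, and let $N$ be sufficiently large. Suppose that an online algorithm makes at most $N$ calls and produces triples $(x_k,y_k,\lambda_k)$, $1\le k\le K$, where each $x_k$ is queried. Then some instance satisfying (1.2), $\|\nabla f\|\le\sigma$ and Assumption 2.4 has*
$$
\min_{1\le k\le K}\mathbb E\,\mathcal R(x_k,y_k,\lambda_k)\gtrsim\Big(\frac{L\sigma\Delta}{N}\Big)^{2/3}\log^{4/3}N .
$$
*If every $f(\cdot,\xi)$ is required to be $L$-smooth, the same holds without the logarithm.*

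*Proof.* Apply Theorem 3.1 with $(p,q)=(\infty,1)$ and $\epsilon$ a small multiple of $(L\sigma\Delta N^{-1}\log^2N)^{2/3}$. Here $\log S\asymp\log N$ for large $N$, and $\mathcal R\ge\frac12\|\nabla F\|^2$ at every iterate. For the second claim, take $p=q=\infty$ and omit the logarithm. ∎

SMADMM uses $O(K)$ calls in $K$ iterations. Theorems 3.1 and 3.2 of [6] state the rates $K^{-2/3}$ and $K^{-2/3}\log K$. If the sample functions are individually smooth, no online method improves on the first rate. If only (1.2) is assumed, neither rate can hold with constants depending only on $L,\sigma,\Delta$.

The loss under (1.2) is small. With bounded gradients, Theorem 3.2 attains $N^{-2/3}\log^{4/3}N$ for $q=1$, and it restores $N^{-2/3}$ for every $q>1$.

## 6. Conclusion

We determined the dimension-free online oracle complexity of (1.1), as $\epsilon\to0$, for all $p\ge2$ and $q\ge1$. The boundary of the $\epsilon^{-3/2}$ rate is the line of conjugate exponents. Along this line, the power of the logarithm is $0$ at $q=2$, $1/q$ for $1<q<2$, and $2$ at $q=1$, where the maximal inequality used in Lemma 4.5 fails.

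Our lower bounds use the fact that the query points of a sample are chosen before it is drawn. We do not determine the complexity when a stored sample may be queried again adaptively.
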